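# The Cost of Branching on One Factor in Nonconvex Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine function plus a sum of $m$ products of affine functions can be minimized over a polytope by branching on one factor of each product or on both. We determine the price of this choice, for fixed $m$, in terms of the normalized absolute tolerance $\varepsilon$. With convex underestimators of the sum of products, rectangular branching on one factor needs in the worst case of the order of $\varepsilon^{-m}$ nodes if the ranges of the other factors come from feasibility alone, against $\varepsilon^{-m/2}$ for branching on both. Reducing these ranges by means of the incumbent lowers the exponent $m$ to $\max\{m/2,m-1\}$. This is optimal among reductions that discard no optimal solution. The exponents are also found for every intermediate number of branching variables. With oblique cells in place of rectangles, branching on one factor attains any exponent greater than $m/2$.

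## 1. Introduction

We consider the linearly constrained quadratic program, written in the multiplicative form

$$\min\Big\{F(x):=f_0(x)+\sum_{i=1}^m f_i(x)g_i(x)\ \Big|\ x\in D\Big\},\tag{MP}$$

where $D\subset R^n$ is a nonempty polytope and $f_0,f_i,g_i$ are affine. We call the $f_i$ the *factors*, the $g_i$ the *cofactors*, and $(f(x),g(x))\in R^{2m}$ the *outcome* of $x$. The problem is NP-hard already for $m=1$ [11].

The classical branch and bound method of Al-Khayyal and Falk [1] subdivides the ranges of all $2m$ functions. Phuong and Tuy [14] showed by a monotonicity argument that it suffices to subdivide the ranges of the $m$ factors. They preferred this to a formulation in both factors and cofactors because of the smaller dimension. The same preference underlies the reduced space and outer space methods (see e.g. [8, 16]).

The usual iteration estimate cannot tell whether this preference is justified. It counts all rectangles small enough to guarantee the accuracy $\varepsilon$, which means side $\varepsilon$ in $R^m$ or side $\sqrt\varepsilon$ in $R^{2m}$. The result is $O(\varepsilon^{-m})$ in both cases.

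Nor does this estimate show any effect of range reduction. In [14] the ranges of the cofactors are computed from feasibility alone, but they can also be reduced by means of the incumbent value [15]. The limits of such reductions, when iterated, were studied by Caprara and Locatelli [4] and by Caprara, Locatelli and Monaci [5]. Computational studies of multiplicative programs appear in [3, 5]. Closest to our subject is the work of Kannan and Barton [10]. They showed that reduced space bounds may converge only to first order, and demonstrated that constraint propagation can raise the order and mitigate the cluster problem of [7]. To our knowledge, no improvement of the worst case exponent has been derived from these techniques.

The purpose of this paper is to find what it costs to leave cofactors unbranched, and how much of the cost range reduction recovers. Suppose that $k$ cofactors are left unbranched, so that rectangles in $R^{2m-k}$ are subdivided. The worst case number of nodes is then of the order of $1/\varepsilon$ raised to the following power.

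| Ranges of the unbranched cofactors | General $k$ | $k=m$ |
|---|---|---|
| from feasibility alone | $(m+k)/2$ | $m$ |
| reduced by means of the incumbent | $m/2+\max\{0,k/2-1\}$ | $\max\{m/2,m-1\}$ |

Thus each unbranched cofactor costs a factor $\varepsilon^{-1/2}$, and range reduction recovers this cost for two cofactors but not for a third. The upper bounds use only linear programs and require no nondegeneracy assumption. The lower bounds hold for all rectangular subdivision rules, all convex underestimators of the sum of products, and all reductions that discard no optimal solution.

We also show that the remaining loss is due to the shape of the cells: subdividing the space of the factors into oblique parallelepipeds gives any exponent greater than $m/2$. The exponent $m/2$ is known to be attainable in another way. The method of Vavasis [18] (see also [6]) subdivides along the directions of negative curvature and solves convex quadratic programs. We do not lower that exponent. Our results concern methods that branch on the given factors.

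In Sec. 2 we show that near-optimal outcomes have a monotonicity property, this time in the sense of monotone operators. Sec. 3 describes the bounding and reduction operations, and Sec. 4 presents and analyzes the rectangular algorithm. Oblique subdivision is treated in Sec. 5. Finally, Sec. 6 gives examples which prove that the exponents cannot be improved.

## 2. Monotonicity of Near-Optimal Outcomes

Throughout the paper we assume

$$f(D)\subset[0,1]^m,\qquad g(D)\subset[0,1]^m.\tag{1}$$

This is only a normalization. Let $[a_i,b_i]$ and $[c_i,d_i]$ be the ranges of $f_i$ and $g_i$ on $D$. We may suppose that they have positive length, since otherwise $f_ig_i$ is affine on $D$. With $\omega=\max_i(b_i-a_i)(d_i-c_i)$, put

$$\tilde f_i=\frac{f_i-a_i}{b_i-a_i},\qquad \tilde g_i=\frac{(b_i-a_i)(g_i-c_i)}{\omega}.$$

Then $F/\omega-\langle\tilde f,\tilde g\rangle$ is affine, so (1) is achieved at the price of replacing $\varepsilon$ by $\varepsilon/\omega$.

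Let $F^*$ be the optimal value of (MP), and write

$$e(x)=F(x)-F^*,\qquad D(\eta)=\{x\in D\mid e(x)\le\eta\}.$$

The Euclidean norm is denoted by $|\cdot|$ and the maximum norm by $\|\cdot\|$. In Secs. 2–4 distances refer to the latter. Unless otherwise stated, constants $C$ and those implied by $O(\cdot)$ depend only on $m$.

**Proposition 1.** *For all $x,x'\in D$,*

$$\langle f(x)-f(x'),\,g(x)-g(x')\rangle\le 2e(x)+2e(x').\tag{2}$$

*Proof.* The midpoint of $x$ and $x'$ is feasible, so

$$F^*\le F\Big(\frac{x+x'}2\Big)=\frac{F(x)+F(x')}2-\frac14\langle f(x)-f(x'),g(x)-g(x')\rangle.\qquad ∎$$

In particular, the pairs $(f(x),-g(x))$ with $x$ optimal form a monotone set. This midpoint argument is familiar from the representation of monotone operators by convex functions [9]. The next proposition is an approximate form of Minty's parametrization of monotone sets [13].

**Proposition 2.** *Let $0\le d\le m$ and $0<\delta\le\sigma$. Suppose that $G\subset R^d\times R^d$ lies in a cube of side $\sigma$ and that $\langle y-y',z-z'\rangle\le 9m\delta^2$ for all $(y,z),(y',z')\in G$. Then $G$ can be split into $O((\sigma/\delta)^d)$ parts of diameter at most $\delta$.*

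*Proof.* The vectors $y-z$ with $(y,z)\in G$ are covered by $\lceil2\sigma/\delta\rceil^d$ cubes of side $\delta$. If two points of $G$ correspond to the same cube, their difference $(\Delta y,\Delta z)$ satisfies

$$|\Delta y|^2+|\Delta z|^2=|\Delta y-\Delta z|^2+2\langle\Delta y,\Delta z\rangle\le19m\delta^2.$$

So each cube accounts for $O(1)$ parts. ∎

Combining the two propositions, we obtain

**Corollary 1.** *For $0<\delta\le1$, the outcomes of the points of $D(2m\delta^2)$ can be split into $O(\delta^{-m})$ parts of diameter at most $\delta$.*

## 3. Bounding and Reduction Procedure

Fix $k\in\{0,\dots,m\}$ and arrange the outcome in three groups:

$$u=(f_1,\dots,f_k),\quad v=(g_1,\dots,g_k),\quad w=(f_{k+1},\dots,f_m,g_{k+1},\dots,g_m).$$

We shall branch on $u$ and $w$, but never on $v$.

A *rectangle of level* $j$ is a product $M=U\times V\times W$ of cubes in the spaces of $u,v,w$, with respective sides $h,\ell,\delta$ such that

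$$\delta=2^{-j},\qquad h\ell=\delta^2.\tag{3}$$

We call $U\times W$ its *base*. Let $D_M$ be the set of $x\in D$ with outcome in $M$, and let $p,r\in R^m$ be the lower bounds that $M$ imposes on $f,g$. We use the affine function

$$L_M(x)=F(x)-\langle f(x)-p,\,g(x)-r\rangle.$$

It comes from one of McCormick's inequalities [12] and is also used in [14, Sec. 6]. By (3),

$$F(x)-m\delta^2\le L_M(x)\le F(x)\qquad\forall x\in D_M.\tag{4}$$

Hence a lower bound for $F$ on $D_M$ is

$$\beta(M)=\min\{L_M(x)\mid x\in D_M\},\tag{5}$$

with $\min\emptyset=+\infty$. A minimizer is denoted by $x^M$.

Given an incumbent value $\gamma\ge F^*$, every optimal solution of (MP) in $D_M$ belongs to the polytope

$$X_M=\{x\in D_M\mid L_M(x)\le\gamma\}.$$

The reduction consists in computing the ranges of $g_1,\dots,g_k$ on $X_M$, which takes $2k$ linear programs.

## 4. Branch and Bound Method

To pass to the next level, the product $h\ell$ must be divided by four. We first try to achieve this by reduction, and subdivide $U$ only if the attempt fails.

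**Algorithm 1.** (for given $k$ and tolerance $0<\varepsilon\le1$)

*Step 0.* Let $\mathcal P=\mathcal S=\{[0,1]^{2m}\}$ and $\gamma=+\infty$.

*Step 1.* Solve (5) for each $M\in\mathcal P$. Use the points $x^M$ to update the incumbent and its value $\gamma$.

*Step 2.* Delete from $\mathcal S$ every $M$ with $\beta(M)\ge\gamma-\varepsilon$. If $\mathcal S=\emptyset$, stop.

*Step 3.* Select $M=U\times V\times W\in\mathcal S$ with least $\beta(M)$, and compute the ranges of $g_1,\dots,g_k$ on $X_M$.

* (a) If all have length at most $\ell/4$ (in particular if $k=0$), replace $V$ by a subcube of side $\ell/4$ containing $v(X_M)$.
* (b) Otherwise divide $U$ into $4^k$ cubes of side $h/4$.

In both cases divide $W$ into cubes of side $\delta/2$. Let $\mathcal P$ consist of the resulting rectangles of the next level.

*Step 4.* Replace $M$ in $\mathcal S$ by the members of $\mathcal P$ and return to Step 1.

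An iteration solves at most $2k+4^m$ linear programs. The *unreduced version* of the algorithm computes no ranges and always applies (b). Put

$$\alpha=\frac m2+\max\Big\{0,\frac k2-1\Big\}.\tag{6}$$

**Proposition 3.** *In both versions, a rectangle $M$ selected in Step 3 satisfies $m\delta^2>\varepsilon$ and $x^M\in X_M\subset D(2m\delta^2)$. The algorithm terminates with $\gamma\le F^*+\varepsilon$.*

*Proof.* Step 3 discards no optimal solution. So after Step 2 an optimal solution belongs either to a remaining rectangle, whose bound is then at most $F^*$, or to a deleted one, in which case $\gamma-\varepsilon\le F^*$. In either case the selected rectangle has $\beta(M)\le F^*$. By (4),

$$\beta(M)+\varepsilon<\gamma\le F(x^M)\le\beta(M)+m\delta^2\le F^*+m\delta^2.$$

This gives $m\delta^2>\varepsilon$ and $x^M\in X_M$. Moreover $F\le\gamma+m\delta^2\le F^*+2m\delta^2$ on $X_M$. The levels are bounded, so the algorithm terminates. All rectangles have then been deleted, whence $\gamma-\varepsilon\le F^*$. ∎

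Note that distinct rectangles of the same level have bases with disjoint interiors. Further, $U$ and $W$ are cubes of the grids of mesh $h$ and $\delta$, and $h$ is a power of $1/4$ with $h\ge\delta^2$.

The main point of the analysis is that a failure of the reduction exhibits a long segment of near-optimal solutions. By (2), such a segment confines the factors of all neighbouring near-optimal solutions to a thin slab.

**Proposition 4.** *In Algorithm 1, case (b) occurs for $O(2^{2\alpha j})$ rectangles of level $j$.*

*Proof.* We may assume $k\ge1$. Let $\delta=2^{-j}$.

Consider first the selected rectangles with $h\ge\delta$. By Proposition 3, each meets one of the parts in Corollary 1. Its base then contains a cube of side $\delta$ which meets the projection of that part. These cubes have disjoint interiors, so each part accounts for $O(1)$ rectangles. The total is $O(\delta^{-m})$.

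Now let $M$ be a rectangle with $h<\delta$ for which (b) occurs. There are $a,b\in X_M$ such that $\xi=v(b)-v(a)$ satisfies $\ell/4<\|\xi\|\le\ell$. Define the *core* of $M$ as the set of outcomes of the points $a+t(b-a)$, $1/3\le t\le2/3$. These points belong to $X_M$ by convexity.

We claim that if $x\in D(2m\delta^2)$ has its outcome within distance $\delta$ of the core, then

$$\|u(x)-u(a)\|\le2\delta,\quad\|w(x)-w(a)\|\le2\delta,\quad|\langle u(x)-u(a),\xi\rangle|\le37m\delta^2.\tag{7}$$

The first two inequalities are clear, and hold with $b$ in place of $a$ as well. For some $t\in[1/3,2/3]$ we have $\|v(x)-v(a)-t\xi\|\le\delta$. Hence (2), applied to $x$ and $a$, yields

$$t\langle u(x)-u(a),\xi\rangle\le8m\delta^2+4(m-k)\delta^2+2k\delta^2\le12m\delta^2.$$

Applied to $x$ and $b$, it yields in the same way

$$-(1-t)\langle u(x)-u(b),\xi\rangle\le12m\delta^2.$$

Since $|\langle u(b)-u(a),\xi\rangle|\le kh\ell\le m\delta^2$, the claim follows.

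Scan the rectangles under consideration in order of nondecreasing $h$. Declare a rectangle a *leader* if its core is at distance greater than $\delta$ from the cores of all earlier leaders. Every rectangle $M'$ can then be attached to a leader $M$, possibly itself, with $h\le h'<\delta$ and with the two cores at distance at most $\delta$. Thus the base $U'\times W'$ contains a point $(u(x),w(x))$ satisfying (7).

Fix $M$ and $h'$. There are $O(1)$ possibilities for $W'$. Choose $i$ with $|\xi_i|=\|\xi\|$. There are $O((\delta/h')^{k-1})$ possibilities for the sides of $U'$ other than the $i$th. Once these are fixed, (7) confines $u_i(x)$ to an interval of length at most

$$\frac{74m\delta^2}{\ell/4}+(k-1)h'=296mh+(k-1)h'=O(h').$$

This leaves $O(1)$ possibilities for the $i$th side. Since $1<\delta/h'\le1/\delta$, we have $(\delta/h')^{k-1}\le\delta^{m-2\alpha}\,\delta/h'$. Summing over $h'=h,4h,16h,\dots$, we find that $O(\delta^{m-2\alpha}\,\delta/h)$ rectangles are attached to $M$.

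Finally, the core of $M$ has length greater than $\ell/12$, so it contains at least $\delta/(24h)$ points spaced $2\delta$ apart. The points so obtained from all the leaders have mutual distances greater than $\delta$. By Corollary 1, the sum of $\delta/h$ over the leaders is therefore $O(\delta^{-m})$. This gives $O(\delta^{-2\alpha})$ rectangles in all. ∎

We must also count the rectangles that inherit a small cube $U$ from an earlier subdivision.

**Proposition 5.** *Let $M_0$ be a rectangle of level $j_0$ generated by Algorithm 1. The number of selected rectangles of level $j\ge j_0$ that descend from $M_0$ through case (a) only is $O(2^{(m-k/3)(j-j_0)})$.*

*Proof.* Write $\delta_i=2^{-i}$ and $\sigma=\delta_{j_0}$. All descendants through case (a) have the same cube $U$, of side $h$. At a given level they are therefore determined by $W$.

Multiply $u$ by $\sigma/h$ and $v$ by $h/\sigma$. This preserves (2) and turns $M_0$ into a cube of side $\sigma$. The cube $V$ of a descendant of level $i$ now has side $\delta_i^2/\sigma$. Put

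$$s=j_0+\lceil2(j-j_0)/3\rceil,\qquad\text{so that}\qquad\delta_s^3/\sigma\le\delta_j^2.$$

For the rectangles $M$ to be counted we have $x^M\in D(2m\delta_j^2)\subset D(2m\delta_s^2)$. By Propositions 1 and 2, they fall into $O((\sigma/\delta_s)^m)$ groups, in each of which the rescaled outcomes of the $x^M$ have diameter at most $\delta_s$. The members of a group have $O(1)$ different ancestors of level $s$. After splitting the groups further, we may assume that they have only one.

The differences of outcomes within a group then satisfy

$$|\langle\Delta u,\Delta v\rangle|\le k\,\delta_s\cdot\delta_s^2/\sigma\le m\delta_j^2.$$

By (2), $\sum_{i>k}\Delta f_i\,\Delta g_i\le9m\delta_j^2$. Proposition 2 with $d=m-k$ splits the points $w(x^M)$ of the group into $O((\delta_s/\delta_j)^{m-k})$ parts of diameter at most $\delta_j$. Each part meets $O(1)$ cubes $W$ of level $j$. The total is

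$$O\big(2^{m(s-j_0)+(m-k)(j-s)}\big)=O\big(2^{m(j-j_0)-k(j-s)}\big),$$

and $j-s=\lfloor(j-j_0)/3\rfloor$. ∎

**Theorem 1.** *Under assumption (1), Algorithm 1 finds and certifies an $\varepsilon$-optimal solution in $O(\varepsilon^{-\alpha})$ iterations, with $\alpha$ given by (6). Its unreduced version does so in $O(\varepsilon^{-(m+k)/2})$ iterations. The constants depend only on $m$.*

*Proof.* Let $N_j$ be the number of selected rectangles of level $j$. If $k=0$, Proposition 5 applied to the initial rectangle gives $N_j=O(2^{mj})$.

If $k\ge1$, every rectangle descends through case (a) only from the initial rectangle or from a rectangle created in case (b). By Propositions 4 and 5, and since $2\alpha\ge m$,

$$N_j\le C\sum_{j_0=0}^j2^{2\alpha j_0}\,2^{(m-k/3)(j-j_0)}=O(2^{2\alpha j}).$$

In the unreduced version $h=\delta^2$, so each part in Corollary 1 meets $O(\delta^{-k})$ rectangles of level $j$. Hence $N_j=O(2^{(m+k)j})$.

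It remains to sum over the levels with $4^j<m/\varepsilon$. ∎

For isolated optimal solutions, the reduction removes the cluster problem altogether.

**Corollary 2.** *If (MP) has finitely many optimal solutions, then for every $k$ Algorithm 1 takes at most $\kappa(1+\log(1/\varepsilon))$ iterations, where $\kappa$ depends on the instance but not on $\varepsilon$.*

*Proof.* Let $x^*$ be optimal. Choose $\tau>0$ so that, within distance $\tau$ of $x^*$, there is no other optimal solution and $D$ coincides with its tangent cone at $x^*$. For a unit feasible direction $d$ we have $e(x^*+td)=at+bt^2$ with $a\ge0$. So $e(x^*+td)/t^2$ is nonincreasing on $(0,\tau]$, and at $t=\tau$ it has a positive minimum over $d$. It follows by compactness that, for some $\kappa_1$, the outcomes of $D(2m\delta^2)$ lie within $\kappa_1\delta$ of the finitely many optimal outcomes.

For small $\delta$, the outcomes of the convex set $X_M$ lie near just one of these. Case (b) then requires $\ell<8\kappa_1\delta$, that is, $h>\delta/(8\kappa_1)$. As $h$ changes only in case (b), the ratio $h/\delta$ is bounded away from zero over all generated rectangles. The bases of a level have disjoint interiors, so the $N_j$ are bounded. ∎

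*Remark 1.* The proof of Theorem 1 uses only (2), (4) and the convexity of $X_M$. It therefore applies when $L_M$ is replaced by the convex envelope bound of [1]. With convex programs in place of linear ones, it also applies when $D$ is any compact convex set and $f_0$ is continuous and convex.

## 5. Improved Subdivision for Higher Rank Problems

For $k=m\ge3$ the exponent in Theorem 1 is $m-1>m/2$. We now show how to approach $m/2$ while still branching only on the factors. In this section distances are Euclidean.

For $0<\rho\le1$, call a set $P\subset R^m$ *$\rho$-flat* if

$$\langle y-y',g(x)-g(x')\rangle\le\frac{e(x)+e(x')+\rho}{12m}\tag{8}$$

for all $y,y'\in P$ and all $x,x'\in D$ with $f(x),f(x')\in P$. Subsets of a $\rho$-flat set are $\rho$-flat. As we shall see, the reduction always succeeds on such a set. To construct flat sets we first extend the monotonicity property (2) beyond the feasible outcomes.

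**Proposition 6.** *There is a nonexpansive map $T:R^m\to[0,2]^m$ such that the maps $Y(t)=(T(t)+t)/2$ and $Z(t)=(T(t)-t)/2$ satisfy*

$$\langle f(x)-Y(t),\,g(x)-Z(t)\rangle\le2e(x)\qquad\forall x\in D,\ t\in R^m.\tag{9}$$

*Proof.* Let $H$ be a Hilbert space with an orthonormal family $\{\chi_x\mid x\in D\}$. By (2) and the identity $4\langle a,b\rangle=|a+b|^2-|a-b|^2$, the assignment

$$\big(f(x)-g(x),\ \sqrt{8e(x)}\,\chi_x\big)\mapsto f(x)+g(x)$$

is a well defined nonexpansive map from a subset of $R^m\times H$ to $[0,2]^m$. By the Kirszbraun–Valentine theorem [17], a nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. Compose such an extension with the projection onto $[0,2]^m$, and let $T(t)$ be the value at $(t,0)$. Then

$$|f(x)+g(x)-T(t)|^2\le|f(x)-g(x)-t|^2+8e(x),$$

which is (9) by the same identity. ∎

The next result is analogous to the economical coverings by Macbeath regions used in polytope approximation [2]. Its proof is different and rests on an averaging argument.

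**Proposition 7.** *For $0<\rho\le1$ there is a finite family $\mathcal F$ of full-dimensional parallelepipeds in $R^m$, depending only on $m$ and $\rho$, with the following property. For every instance satisfying (1), the cube $[0,1]^m$ is covered by at most $C_0\rho^{-m/2}$ $\rho$-flat members of $\mathcal F$. Here $C_0$ depends only on $m$.*

*Proof.* Let $\delta=\sqrt\rho$, and let $S$ be a random vector in $R^m$ with density proportional to $\exp(-|s|)$. For $t\in[-2,2]^m$ define

$$c(t)=\mathbb E\,Y(t+\delta S),\qquad\nu_t(\zeta)=\mathbb E\,|\langle Y(t+\delta S)-c(t),\zeta\rangle|+\rho|\zeta|.$$

Let $B_t$ be the symmetric convex body with support function $\nu_t$. The maps $Y$ and $Z$ are nonexpansive. Hence $|c(t)-Y(t)|\le C\delta$, and $B_t$ lies in the ball of radius $C\delta$ about the origin.

(i) *Flatness.* Let $x\in D$ with $f(x)\in c(t)+\frac14B_t$. Put $\zeta=g(x)-Z(t)$ and $t'=t+\delta S$. By (9),

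$$\begin{aligned}\langle c(t)-Y(t'),\zeta\rangle&=\langle c(t)-f(x),\zeta\rangle+\langle f(x)-Y(t'),g(x)-Z(t')\rangle\\&\quad+\langle f(x)-Y(t'),Z(t')-Z(t)\rangle\\&\le\tfrac14\nu_t(\zeta)+2e(x)+C\rho(1+|S|)^2.\end{aligned}$$

The left side has mean zero, so its mean absolute value is twice the mean of its positive part. As $|\zeta|\le C$, we get $\nu_t(\zeta)\le\frac12\nu_t(\zeta)+4e(x)+C\rho$. Thus, with a constant $C_1\ge4$,

$$\nu_t(g(x)-Z(t))\le8e(x)+C_1\rho.$$

Put $\mu=1/(48mC_1)$. For $P=c(t)+\mu B_t$, the left side of (8) is at most $2\mu(8e(x)+8e(x')+2C_1\rho)$. Hence this set is $\rho$-flat.

(ii) *Covering.* Put $\lambda=\mu/(4m)$. If $|t_1-t|\le\lambda\delta$, the ratio of the densities of $t_1+\delta S$ and $t+\delta S$ lies between $\exp(-\lambda)$ and $\exp\lambda$, so it differs from $1$ by at most $2\lambda$. Therefore $\langle c(t_1)-c(t),\zeta\rangle\le2\lambda\nu_t(\zeta)$ for all $\zeta$, that is,

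$$c(t_1)\in c(t)+2\lambda B_t.$$

For $y\in[0,1]^m$, the continuous map $t\mapsto2y-\mathbb E\,T(t+\delta S)$ sends $[-2,2]^m$ into itself. By Brouwer's theorem it has a fixed point $t_1$, and then $c(t_1)=y$. Consequently, the sets $c(t)+2\lambda B_t$ cover $[0,1]^m$ as $t$ runs through a $\lambda\delta$-net of $[-2,2]^m$. Such a net can be chosen with at most $C_0\rho^{-m/2}$ points.

(iii) *Rounding.* Choose $a_1,\dots,a_m\in B_t$ with largest absolute determinant, and put $\Pi_t=\{\sum s_ia_i\mid|s_i|\le1\}$. By Cramer's rule, $B_t\subset\Pi_t\subset mB_t$. All the parallelepipeds $c(t)+3\lambda\Pi_t$ lie in a ball depending only on $m$. The full-dimensional parallelepipeds in this ball form a totally bounded set in the Hausdorff metric. Let $\mathcal F$ be a finite $\lambda\rho$-net of this set.

If $P\in\mathcal F$ is within $\lambda\rho$ of $c(t)+3\lambda\Pi_t$, then comparing support functions and using $\nu_t(\zeta)\ge\rho|\zeta|$ gives

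$$c(t)+2\lambda B_t\subset P\subset c(t)+(3m+1)\lambda B_t\subset c(t)+\mu B_t.$$

The assertion now follows from (i) and (ii). ∎

The following procedure replaces an instance satisfying (1) by instances of the same kind in which the objective is magnified by $1/\rho$.

**Splitting Procedure.** (for given $0<\rho\le1/2$)

*Step 0.* By Algorithm 1 with $k=m$, find $\gamma$ with $F^*\le\gamma\le F^*+\rho$.

*Step 1.* For each $P=p+A[0,1]^m\in\mathcal F$ put

$$\hat f=A^{-1}(f-p),\qquad\hat g=A^Tg,\qquad K=\{x\in D\mid f(x)\in P\}.$$

Repeat the following until $P$ is accepted or rejected.

* If $K=\emptyset$, accept $P$. Otherwise compute the ranges $[r_i,s_i]$ of the $\hat g_i$ on $K$, and let $\ell=\max_i(s_i-r_i)$.
* If $\ell\le\rho$, accept $P$. If not, and if $\ell$ exceeds half its value in the preceding round, reject $P$.
* Otherwise add to $K$ the constraint $F(x)-\langle\hat f(x),\hat g(x)-r\rangle\le\gamma$.

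*Step 2.* Choose a smallest family of accepted parallelepipeds covering $[0,1]^m$. For each member with $K\ne\emptyset$, output the problem of minimizing $F/\rho$ over $K$, with factors $\hat f$ and cofactors $(\hat g-r)/\rho$.

The function $F-\langle\hat f,\hat g-r\rangle=f_0+\langle p,g\rangle+\langle\hat f,r\rangle$ is affine. Hence the added constraints are linear, and the output problems have the form (MP) and satisfy (1). The new factors are an invertible affine function of the old ones, so repeated splitting subdivides only the space of the original factors. The cells may overlap.

**Algorithm 2.** (for given $\rho$ and tolerance $0<\varepsilon\le1$) Apply the Splitting Procedure for $d=\lceil\log(m/\varepsilon)/\log(1/\rho)\rceil$ generations. In each problem of the last generation, minimize the affine part of the objective. Return the best of the points found.

**Theorem 2.** *For every $\theta>0$ there is $\rho=\rho(m,\theta)$ such that, under assumption (1), Algorithm 2 finds an $\varepsilon$-optimal solution by solving at most $C(m,\theta)\,\varepsilon^{-m/2-\theta}$ linear programs.*

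*Proof.* Let $P\in\mathcal F$ be $\rho$-flat. After a constraint has been added in a round with $\ell>\rho$, we have $e(x)\le\rho+m\ell$ on $K$. Each column of $A$ is a difference of two points of $P$. So by (8), the next value of $\ell$ is at most

$$\frac{2m\ell+3\rho}{12m}\le\frac\ell2.$$

Thus $P$ is never rejected. For every member of $\mathcal F$, the initial value of $\ell$, and hence the number of rounds, is bounded in terms of $m$ and $\rho$. By Theorem 1 and Proposition 7, the procedure solves a bounded number of linear programs and outputs at most $C_0\rho^{-m/2}$ problems.

Every optimal solution survives in some output problem, and is optimal for it. In a problem satisfying (1), the affine part underestimates the objective by at most $m$. In generation $d$ this amounts to $m\rho^d\le\varepsilon$ in the original units, so the returned point is $\varepsilon$-optimal.

Choose $\rho\le1/2$ with $C_0\le\rho^{-\theta}$. Generation $i$ then has at most $\rho^{-i(m/2+\theta)}$ members, and $\rho^{-d}\le m/(\rho\varepsilon)$. ∎

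*Remark 2.* The family $\mathcal F$ is very large, and Algorithm 2 is not proposed for computation. Its role is to show that branching in $R^m$ does not in itself force any fixed loss in the exponent.

## 6. Worst Case Examples

We first specify the methods to which the lower bounds apply. A point $x\in D$ is said to lie *over* a cell $Q\subset R^{2m-k}$ if $(u(x),w(x))\in Q$. A finite family of cells is an *$\varepsilon$-certificate* if every optimal solution lies over some cell, and if for each cell $Q$ there is a convex function $\psi:R^{2m}\to R\cup\{+\infty\}$ such that

$$f_0(x)+\psi(f(x),g(x))\ge F^*-\varepsilon,\tag{10}$$

$$\psi(f(x),g(x))\le\langle f(x),g(x)\rangle\tag{11}$$

for all optimal $x$ over $Q$. The certificate is *unreduced* if (11) holds for all $x\in D$ over $Q$.

Consider any method that branches only on $(u,w)$, bounds by replacing $\langle f,g\rangle$ with a convex underestimator depending on $(f,g)$, and uses reductions that discard no optimal solution. Its fathomed cells form an $\varepsilon$-certificate, whatever the subdivision rule and the number of reductions. The certificate is unreduced if each underestimator is valid at all feasible points over its cell, as when the ranges of $v$ come from feasibility alone. The cells deleted by Algorithm 1 form a certificate, and those deleted by its unreduced version form an unreduced one.

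**Proposition 8.** *Let $x,x',\bar x\in D$ lie over the same cell of an $\varepsilon$-certificate. Suppose that $\bar x$ is optimal and that its outcome is the midpoint of the outcomes of $x$ and $x'$. If $x,x'$ are optimal, or if the certificate is unreduced, then*

$$\langle f(x)-f(x'),g(x)-g(x')\rangle\ge-4\varepsilon.\tag{12}$$

*Proof.* Denote the outcomes by $(y,z),(y',z'),(\bar y,\bar z)$. By (10), convexity and (11),

$$\langle\bar y,\bar z\rangle-\varepsilon\le\psi(\bar y,\bar z)\le\frac{\langle y,z\rangle+\langle y',z'\rangle}2=\langle\bar y,\bar z\rangle+\frac14\langle y-y',z-z'\rangle.\qquad ∎$$

Let $0<\varepsilon<1/2$. Each of the following examples satisfies (1) and has optimal value $0$. In each we *mark* certain optimal solutions, and associate with any two of them a triple $x,x',\bar x$ violating (12).

*Example 1.* (one product) Let $N=\lceil\varepsilon^{-1/2}\rceil-1$. The variables $(y,t)$ range over the convex hull of the points $(i/N,i^2/N^2)$, $i=0,\dots,N$, and

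$$f=y,\quad g=1-y,\quad f_0=t-y,\qquad F=t-y^2.$$

All $N+1$ points are optimal. Mark those with even $i$, of which there are at least $\varepsilon^{-1/2}/2$. For two marked solutions $x,x'$, the midpoint of the outcomes is again an optimal outcome. The left side of (12) is at most $-4/N^2<-4\varepsilon$.

*Example 2.* ($k\ge2$ products) The variables are $y\in[0,1]^k$ and $\tau,t\in[0,1]$, subject to $t\ge-s(y)$, where $s(y)=\sum_iy_i-1$. Let

$$f_i=y_i,\quad g_i=\tau,\quad f_0=t-\tau,\qquad F=t+\tau s(y).$$

Every $y$ extends to an optimal solution with $t=\max\{0,-s(y)\}$. One takes $\tau=0$ if $s(y)>0$, $\tau=1$ if $s(y)<0$, and any $\tau$ if $s(y)=0$.

With $N=\lceil1/(2\varepsilon)\rceil-1$, mark one optimal solution for each $y\in N^{-1}\mathbb Z^k\cap[0,1]^k$ with $s(y)=0$. Their number is $\binom{N+k-1}{k-1}\ge(2\varepsilon)^{1-k}/(k-1)!$.

For two such vectors $y\ne y'$, let $y^+$ and $y^-$ be their componentwise maximum and minimum. These belong to every rectangle containing $y$ and $y'$, and $s(y^\pm)=\pm\sigma$ with $\sigma\ge1/N$. Let $x,x'$ be the optimal solutions extending $y^+,y^-$, and let $\bar x$ be the one extending $(y+y')/2$ with $\tau=1/2$. The left side of (12) is $-2\sigma<-4\varepsilon$.

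*Example 3.* (one product) The variables are $y,z\in[0,1]$ and $t$, subject to $|z-\frac12|\le t\le\frac12$, and

$$f=y,\quad g=z,\quad f_0=t-y/2,\qquad F=t+y(z-\tfrac12).$$

Every point $(y,\frac12,0)$ is optimal. Mark those with $y\in5\varepsilon\mathbb Z$, of which there are at least $1/(5\varepsilon)$. For marked values $y<y'$, take the feasible points $x=(y,1,\frac12)$, $x'=(y',0,\frac12)$ and the optimal point $\bar x=(\frac{y+y'}2,\frac12,0)$. The left side of (12) is at most $-5\varepsilon$.

**Theorem 3.** *There is $c_m>0$ such that, for $0\le k\le m$ and $0<\varepsilon<1/2$, each of the following statements holds for some instance of (MP) satisfying (1).*

(i) *Every $\varepsilon$-certificate with convex cells has at least $c_m\varepsilon^{-m/2}$ members.*

(ii) *Every $\varepsilon$-certificate with rectangular cells has at least $c_m\varepsilon^{-\alpha}$ members.*

(iii) *Every unreduced $\varepsilon$-certificate with rectangular cells has at least $c_m\varepsilon^{-(m+k)/2}$ members.*

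*The instance can be taken independent of $\varepsilon$ in (ii) if $k=m\ge2$, and in (iii) if $k=m$.*

*Proof.* We form direct sums of the examples, using disjoint blocks of variables and adding the objectives. A solution is marked if it is marked in every block. It suffices to show that no two marked solutions lie over the same cell, and then to multiply the counts for the blocks.

For (i), take $m$ copies of Example 1. If two marked solutions lay over a convex cell, so would the optimal solution whose outcome is the midpoint of theirs. This contradicts Proposition 8. The same instance proves (ii) for $k\le2$.

For (ii) with $k\ge2$, use Example 2 for the first $k$ products and $m-k$ copies of Example 1 for the others. The exponent obtained is $k-1+(m-k)/2=\alpha$. For (iii), use $k$ copies of Example 3 followed by $m-k$ copies of Example 1. The exponent is $k+(m-k)/2$.

In both cases, suppose that two marked solutions lie over the same rectangle, and choose a block in which they differ. Keep the first solution in all other blocks, and insert in the chosen block the triple given by the example. The three resulting points lie over the same rectangle, because it is a product of intervals and does not restrict $g_1,\dots,g_k$. They contradict Proposition 8.

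The last assertion holds because the data of Examples 2 and 3 do not involve $\varepsilon$. ∎

*Remark 3.* Both linear programming bounds of [14] produce unreduced certificates with $k=m$. On the sum of $m$ copies of Example 3, the polyblock refinements of [14] do not improve these bounds, because the lower corner of every rectangle belongs to $f(D)$. That method therefore needs at least of the order of $\varepsilon^{-m}$ iterations on this fixed problem with $3m$ variables. Algorithm 1 with $k=0$, working in twice the dimension, needs $O(\varepsilon^{-m/2})$ on every problem satisfying (1).

## 7. Conclusion

The dimension of the branching space is a misleading measure of the cost of solving (MP). Near-optimal outcomes occupy only $m$ of the $2m$ dimensions, so branching on all of them already gives the exponent $m/2$. Branching on the factors alone doubles this exponent when the ranges of the cofactors come from feasibility. Reduction by means of the incumbent repairs the loss completely for $m\le2$. For $m\ge3$ it leaves the exponent $m-1$ with rectangles, and gives any exponent above $m/2$ with oblique cells.

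The lower bounds refer to the given factorization of the objective. They do not cover reductions with the cutoff $\gamma-\varepsilon$, which may discard optimal solutions. The exponent for such reductions remains open, as does the design of an oblique subdivision rule simple enough for practical use.
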